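\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\Proof}{\par\noindent\textsc{Proof-} }
\newcommand{\Fin}{\hfill$\Box$\medskip}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\Fvec}{\mathbf{F}}
\newcommand{\muvec}{\boldsymbol{\mu}}
\newcommand{\sigvec}{\boldsymbol{\sigma}}

\title{Mixed formulations for a parabolic inverse problem:\\ well-posedness by one orthogonal decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"unch and Souza reconstruct the solution of a linear parabolic equation from a distributed observation by means of a space-time mixed formulation, whose well-posedness they derive from the Babu\v{s}ka--Brezzi theory. We give a shorter proof under the same hypotheses: a $C^2$ domain, a $C^1$ diffusion matrix, a bounded potential and a bounded weight on the constraint. Solving the mixed formulation amounts to splitting the weighted observation along a closed subspace of $L^2$ and its orthogonal complement. The projection theorem then gives existence and uniqueness, and Pythagoras' identity gives the estimates.

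Our bound on the multiplier improves the original one, once an energy constant missing from the original statement is restored. An example shows that this constant cannot be omitted. The argument also covers the first order formulation and, when the diffusion matrix is symmetric and $k$ is large, the second order formulation with the unbounded weights $e^{k/t}$ and $t^{3/2}e^{k/t}$.
\end{abstract}

\section{Introduction - Reconstructing a parabolic solution from an observation}

Fix $T>0$, a bounded domain $\Omega\subset\mathbb{R}^N$ of class $C^2$ and a nonempty open set $\omega\subset\Omega$. Put $Q_T:=\Omega\times(0,T)$, $q_T:=\omega\times(0,T)$ and $\Sigma_T:=\partial\Omega\times(0,T)$. The equation under study is
\begin{equation}\label{eq:heat}
Ly:=y_t-\nabla\cdot(c(x)\nabla y)+d(x,t)\,y=0\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,
\end{equation}
where $d\in L^\infty(Q_T)$ and the matrix $c\in C^1(\overline\Omega;\mathcal{M}_N(\mathbb{R}))$ satisfies $c(x)\xi\cdot\xi\ge c_0|\xi|^2$ with $c_0>0$. All functions are real-valued. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the $L^2$ scalar product and norm on the set where the functions are defined, and $\|\cdot\|_\infty$ for the norm of $L^\infty(Q_T)$.

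The initial state is unknown, and $y$ has to be recovered from a measurement $y_{obs}$ on $q_T$. As the measurement is inexact, one chooses a weight $\rho_0$ and considers the problem
\begin{equation}\label{LS}\tag{$LS$}
\text{minimize }\ \tfrac12\|\rho_0^{-1}(y-y_{obs})\|^2_{L^2(q_T)}\ \text{ among the solutions $y$ of \eqref{eq:heat}}.
\end{equation}
M\"unch and Souza \cite{MS} impose the constraint, written $\rho^{-1}Ly=0$ with a second weight $\rho$, through a Lagrange multiplier. Their main result, \cite[Theorem 2.1]{MS}, states that the resulting mixed formulation is well-posed when $\rho$ is bounded. The proof checks the hypotheses of Brezzi's theorem \cite{Brezzi,BBF}, namely continuity, coercivity on the kernel and the inf-sup condition, and then evaluates the general stability estimates of that theory. The same scheme is used for hyperbolic inverse problems in \cite{CM} and for null controls in \cite{MScontrol}. Stabilized or regularized formulations of the parabolic problem, which we do not consider, are studied in \cite{BO,DSW}.

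The purpose of this note is to prove the theorem without saddle point theory. The first equation of the mixed formulation says that the pair (residual, multiplier) is orthogonal to the range of an operator. One choice of test function shows that, for such a pair, the residual controls the multiplier. Hence the possible residuals form a closed subspace of $L^2(q_T)$, and the problem is solved by projecting the observation onto it.

The tools are old. Working with a closed graph and its orthogonal complement goes back to von Neumann \cite{vN}, solving a boundary value problem by projection to Weyl \cite{Weyl}, and the duality estimate is the transposition method of Lions and Magenes \cite{LM}. Our test function is the one used for the inf-sup condition in \cite{MS}, and the interpretation of the multiplier as an adjoint state appears in \cite[Remark 2]{MS} and \cite[Remark 1]{CM}. Close in spirit is the work of Bourgeois and Dard\'e \cite{BD} on Morozov's principle in data assimilation, where an operator with non-dense range, and so with a nontrivial orthogonal complement, is also central.

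One point of the statement needs a correction. The bound on the multiplier printed in \cite[Theorem 2.1]{MS} omits the constant $C_0$ of the energy estimate. We prove a sharper form of the corrected bound, recover the printed one when $C_0\le2$, and show that the printed one is false in general.

The note is arranged as follows. Section \ref{sec:direct} contains the theorem and its proof. The two remaining results are by-products: Section \ref{sec:blow} treats a family of unbounded weights, for symmetric $c$, and Section \ref{sec:first} treats the first order formulation of \cite[Theorem 3.1]{MS}. Section \ref{sec:concl} gathers some comments, and the Appendix documents the two classical facts on the forward problem that we use.

\section{Reconstruction from a distributed observation: the second order formulation}

\subsection{Direct approach: splitting the observation}\label{sec:direct}

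We keep the setting of \cite{MS}. Given $\rho_\star>0$, let $\mathcal{R}$ be the set of continuous functions on $Q_T$ that are bounded below by $\rho_\star$ and bounded on $\Omega\times(\delta,T)$ for each $\delta>0$. For $\rho_0,\rho\in\mathcal{R}$ and $\eta>0$, define
\[
\Y_0:=\{y\in C^2(\overline Q_T):\ y=0\text{ on }\Sigma_T\},\qquad Ay:=\rho_0^{-1}y_{|q_T},\qquad By:=\rho^{-1}Ly,
\]
and let $\Y$ be the completion of $\Y_0$ for
\begin{equation}\label{eq:norm}
\|y\|_\Y^2:=\|Ay\|^2+\eta\|By\|^2 .
\end{equation}
(This is a norm by unique continuation. The proofs do not use that fact, since they apply equally to the separated completion for a seminorm.) The operators $A$ and $B$ extend continuously to $\Y$, where \eqref{eq:norm} remains valid.

Assume that $g:=\rho_0^{-1}y_{obs}$ belongs to $L^2(q_T)$, as it does when $y_{obs}\in L^2(q_T)$. The mixed formulation asks for $(y,\lambda)\in\Y\times L^2(Q_T)$ such that
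\begin{equation}\label{eq:mf}
\left\{
\begin{aligned}
\langle Ay,A\overline y\rangle+\langle B\overline y,\lambda\rangle&=\langle g,A\overline y\rangle&&\forall\,\overline y\in\Y,\\
\langle By,\overline\lambda\rangle&=0&&\forall\,\overline\lambda\in L^2(Q_T).
\end{aligned}
\right.
\end{equation}

Let $X:=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))$. We need two classical facts (see the Appendix).
\begin{itemize}
\item[(F1)] For each $f\in L^2(Q_T)$ there is a unique $v\in X$ with $Lv=f$ and $v(\cdot,0)=0$, and $\|v\|\le C_0\|f\|$. We take for $C_0$ the smallest such constant.
\item[(F2)] $\Y_0$ is dense in $X$.
\end{itemize}

\begin{theorem}\label{th:main}
Suppose that $\rho_0\in\mathcal{R}$ and $\rho\in\mathcal{R}\cap L^\infty(Q_T)$, and set $M:=C_0\,\rho_\star^{-1}\|\rho\|_\infty$.
\begin{enumerate}
\item Problem \eqref{eq:mf} has exactly one solution $(y,\lambda)$, which depends linearly and continuously on $g$.
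\item This solution is the only saddle point on $\Y\times L^2(Q_T)$ of
\[
\mathcal{L}(y,\lambda):=\tfrac12\|Ay\|^2+\langle By,\lambda\rangle-\langle g,Ay\rangle .
\]
\item One has
\begin{equation}\label{eq:est}
\|y\|_\Y\le\|g\|,\qquad \|\lambda\|\le M\|Ay-g\|\le M\|g\|.
\end{equation}
\end{enumerate}
\end{theorem}

\Proof By \eqref{eq:norm}, the map $y\mapsto(Ay,By)$ is an isomorphism from $\Y$ onto a closed subspace $\Gamma$ of $L^2(q_T)\times L^2(Q_T)$. Problem \eqref{eq:mf} reads
\begin{equation}\label{eq:geom}
By=0,\qquad (Ay-g,\lambda)\in\Gamma^\perp .
\end{equation}

\noindent a) {\bf The residual controls the multiplier.} Let $(h,\lambda)\in\Gamma^\perp$. Then
\begin{equation}\label{eq:orth}
\iint_{Q_T}\rho^{-1}\lambda\,Lv\,dx\,dt=-\iint_{q_T}\rho_0^{-1}h\,v\,dx\,dt
\end{equation}
for all $v\in\Y_0$. Since $\rho^{-1}$ and $\rho_0^{-1}$ are bounded, (F2) extends this to all $v\in X$. Taking for $v$ the solution given by (F1) with $f=\rho\lambda$, we get $\|\lambda\|^2\le\rho_\star^{-1}\|h\|\,C_0\|\rho\|_\infty\|\lambda\|$. Thus
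\begin{equation}\label{eq:key}
\|\lambda\|\le M\|h\|\qquad\forall\,(h,\lambda)\in\Gamma^\perp .
\end{equation}

\noindent b) {\bf Decomposition.} By \eqref{eq:key}, $\Gamma^\perp$ is the graph of a bounded linear map $\Lambda$ defined on a subspace $D$ of $L^2(q_T)$. This subspace is closed: if $h_n\in D$ and $h_n\to h$, then $\Lambda h_n$ is a Cauchy sequence, and the limit of $(h_n,\Lambda h_n)$ lies in $\Gamma^\perp$. Moreover, since $\Gamma=\Gamma^{\perp\perp}$,
\[
(w,0)\in\Gamma\iff w\in D^\perp .
\]
So the solutions of \eqref{eq:geom} correspond one-to-one, through $(Ay,By)=(w,0)$ and $\lambda=\Lambda h$, to the decompositions
\[
g=w-h,\qquad w\in D^\perp,\quad h\in D.
\]
By the projection theorem there is exactly one such decomposition, it is linear in $g$, and $\|w\|^2+\|h\|^2=\|g\|^2$. As $\|y\|_\Y=\|w\|$ and $\|\lambda\|\le M\|h\|$, points 1 and 3 follow.

\smallskip
\noindent c) {\bf Saddle point.} The function $\mathcal{L}$ is convex in $y$ and affine in $\lambda$. Its saddle points are therefore the points where both partial derivatives vanish, and these two conditions are \eqref{eq:mf}. \Fin

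\begin{remark}\label{rk:constant}
The first estimate in \eqref{eq:est} is the one of \cite[Theorem 2.1]{MS}. The second is stated there as
\begin{equation}\label{eq:printed}
\|\lambda\|\le2\sqrt{\rho_\star^{-2}\|\rho\|_\infty^2+\eta}\;\|g\|,
\end{equation}
because the energy estimate is applied with constant $1$ in \cite[(8)]{MS}. With $C_0$ restored, that proof gives the factor $2\sqrt{M^2+\eta}$, which exceeds $2M$. Inequality \eqref{eq:printed} itself follows from \eqref{eq:est} whenever $C_0\le2$, for instance if $d\ge0$ and $T\le2$.

In general, \eqref{eq:printed} is false. Take $\Omega=\omega=(0,T)$, $c=1$, $d=0$, $\rho=\rho_0=\rho_\star=1$ and
\[
\lambda(x,t):=\sin(\pi x/T)\sin(\pi t/T),\qquad y_{obs}:=-\lambda_t-\lambda_{xx}.
\]
Since $\lambda$ vanishes on the whole boundary of $Q_T$, integration by parts gives $\langle Lv,\lambda\rangle=\langle y_{obs},v\rangle$ for all $v\in\Y_0$. Hence $(0,\lambda)$ solves \eqref{eq:mf}. But $\|\lambda\|/\|g\|=(\pi^2T^{-2}+\pi^4T^{-4})^{-1/2}$, which is larger than $2\sqrt{1+\eta}$ for large $T$.
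\end{remark}

\begin{remark}\label{rk:data}
Well-posedness for arbitrary right hand sides follows at once. Let $f\in L^2(Q_T)$. The pair $(-\Lambda^*f,f)$ is orthogonal to the graph of $\Lambda$, so it equals $(Ay_f,By_f)$ for some $y_f\in\Y$, and $\|y_f\|_\Y^2\le(M^2+\eta)\|f\|^2$. Let $\ell\in\Y'$ have Riesz representative $u$. Then $(y,\lambda)$ solves \eqref{eq:mf} with right hand sides $\ell(\overline y)$ and $\langle f,\overline\lambda\rangle$ if and only if $(y-y_f,\lambda-\eta Bu)$ solves \eqref{eq:mf} with $g=A(u-y_f)$. The bound on $y_f$ also yields the inf-sup condition, with constant $(M^2+\eta)^{-1/2}$.
\end{remark}

\subsection{A family of weights that blow up at the initial time}\label{sec:blow}

The boundedness of $\rho$ served only to obtain \eqref{eq:key}. The case of unbounded $\rho$ is left open in \cite[Remark 1]{MS}, notably for the Carleman weights $\rho=e^{\beta(x)/t}$ and $\rho_0=t^{3/2}\rho$. When $\beta$ is a large constant, \eqref{eq:key} follows from a computation with a convex weight in time, of the kind used for backward uniqueness by Lees and Protter \cite{LP}.

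\begin{proposition}
Suppose that $c$ is symmetric and that $2k>\frac32T+T^3\|d\|_\infty^2$. Let $\rho:=e^{k/t}$ and $\rho_0:=t^{3/2}e^{k/t}$, which lie in $\mathcal{R}$ for $\rho_\star$ small. Then points 1--3 of Theorem \ref{th:main} hold with
\[
M:=\Big(\sqrt{2k-3T/2}-T^{3/2}\|d\|_\infty\Big)^{-1}.
\]
\end{proposition}

\Proof Let $(h,\lambda)\in\Gamma^\perp$. Extend $h$ by zero to $Q_T$, and set $\varphi:=\rho^{-1}\lambda$ and $f:=-\rho_0^{-1}h-d\varphi$. Let $(e_j)$ be an orthonormal basis of $L^2(\Omega)$ made of Dirichlet eigenfunctions of $-\nabla\cdot(c\nabla)$, with eigenvalues $\nu_j$. Each $e_j$ lies in $H^2(\Omega)\cap H_0^1(\Omega)$ by elliptic regularity. A subscript $j$ denotes a coefficient in this basis.

Identity \eqref{eq:orth} still holds on $X$. With $v=\theta(t)e_j(x)$ and $\theta\in C^1([0,T])$ arbitrary, it gives
\[
\varphi_j\in H^1(0,T),\qquad-\varphi_j'+\nu_j\varphi_j=f_j,\qquad\varphi_j(T)=0 .
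\]
Hence $\psi:=\rho_0\varphi_j=t^{3/2}\lambda_j$ satisfies $-\psi'+m\psi=\rho_0f_j$, where $m(t):=\nu_j+\frac{3}{2t}-\frac{k}{t^2}$. For $0<\varepsilon<T$, expanding the square and integrating by parts, we find
\[
\int_\varepsilon^T(\rho_0f_j)^2dt\ \ge\ -2\int_\varepsilon^Tm\psi\psi'\,dt\ =\ \int_\varepsilon^T\Big(2k-\frac{3t}2\Big)\lambda_j^2\,dt+m(\varepsilon)\,\varepsilon^3\lambda_j(\varepsilon)^2 .
\]
The last term is $O(\varepsilon\lambda_j(\varepsilon)^2)$, so it tends to zero along a sequence $\varepsilon\to0$, because $\lambda_j\in L^2(0,T)$. Passing to the limit and summing over $j$ gives
\[
\sqrt{2k-3T/2}\;\|\lambda\|\le\|\rho_0f\|\le\|h\|+T^{3/2}\|d\|_\infty\|\lambda\| .
\]
This is \eqref{eq:key}, and steps b) and c) apply unchanged. \Fin

\section{Reconstruction from a distributed observation: the first order formulation}\label{sec:first}

The second formulation of \cite{MS} treats the flux $\pvec=c\nabla y$ as a separate unknown. Set
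\[
\mathcal{I}(y,\pvec):=y_t-\nabla\cdot\pvec+d\,y,\qquad\mathcal{J}(y,\pvec):=c\nabla y-\pvec .
\]
Let $\U_0$ be the space of pairs $(y,\pvec)\in C^1(\overline Q_T)^{1+N}$ with $y=0$ on $\Sigma_T$. For $\rho_0,\rho,\rho_1\in\mathcal{R}$ and $\eta_1,\eta_2>0$, let $\U$ be its completion for
\[
\|(y,\pvec)\|_\U^2:=\|\rho_0^{-1}y_{|q_T}\|^2+\eta_1\|\rho_1^{-1}\mathcal{J}(y,\pvec)\|^2+\eta_2\|\rho^{-1}\mathcal{I}(y,\pvec)\|^2 .
\]
The first order mixed formulation and its Lagrangian are obtained from \eqref{eq:mf} and $\mathcal{L}$ by using the spaces $\U$ and $\mathcal{X}:=L^2(Q_T)^{1+N}$ in place of $\Y$ and $L^2(Q_T)$, with
\[
A(y,\pvec):=\rho_0^{-1}y_{|q_T},\qquad B(y,\pvec):=\big(\rho^{-1}\mathcal{I}(y,\pvec),\ \rho_1^{-1}\mathcal{J}(y,\pvec)\big).
\]
Let $C_1$ be the smallest constant such that
\begin{equation}\label{eq:energy1}
\|v\|\le C_1\|(f,\Fvec)\|
\end{equation}
whenever $f\in L^2(Q_T)$, $\Fvec\in C^1(\overline Q_T)^N$, $v\in X$, $Lv=f-\nabla\cdot\Fvec$ and $v(\cdot,0)=0$. It is finite (see the Appendix).

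\begin{theorem}\label{th:first}
Suppose that $\rho_0\in\mathcal{R}$ and $\rho,\rho_1\in\mathcal{R}\cap L^\infty(Q_T)$, and set $M_1:=C_1\rho_\star^{-1}\max(\|\rho\|_\infty,\|\rho_1\|_\infty)$.
\begin{enumerate}
\item The first order mixed formulation has exactly one solution $((y,\pvec),(\lambda,\muvec))\in\U\times\mathcal{X}$, which depends linearly and continuously on $g$.
\item This solution is the only saddle point of the Lagrangian.
\item One has $\|(y,\pvec)\|_\U\le\|g\|$ and $\|(\lambda,\muvec)\|\le M_1\|A(y,\pvec)-g\|\le M_1\|g\|$.
\end{enumerate}
\end{theorem}

\Proof As before, $(A,B)$ is an isomorphism from $\U$ onto a closed subspace $\Gamma$ of $L^2(q_T)\times\mathcal{X}$, and $A$ is isometric on the kernel of $B$. Steps b) and c) use nothing else, apart from \eqref{eq:key}. So only step a) has to be redone.

Let $(h,(\lambda,\muvec))\in\Gamma^\perp$, and set $\varphi:=\rho^{-1}\lambda$ and $\sigvec:=\rho_1^{-1}\muvec$. For $v\in\Y_0$ and $\Fvec\in C^1(\overline Q_T)^N$, the pair $(v,c\nabla v-\Fvec)$ belongs to $\U_0$. Orthogonality to its image reads
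\[
\langle\varphi,Lv+\nabla\cdot\Fvec\rangle+\langle\sigvec,\Fvec\rangle=-\langle\rho_0^{-1}h,v_{|q_T}\rangle .
\]
By (F2), this holds for all $v\in X$. Given $f\in L^2(Q_T)$, use (F1) to choose $v$ with $Lv=f-\nabla\cdot\Fvec$ and $v(\cdot,0)=0$. Then \eqref{eq:energy1} gives
\[
|\langle\varphi,f\rangle+\langle\sigvec,\Fvec\rangle|\le C_1\rho_\star^{-1}\|h\|\,\|(f,\Fvec)\| .
\]
The pairs $(f,\Fvec)$ considered are dense in $\mathcal{X}$. Therefore $\|(\varphi,\sigvec)\|\le C_1\rho_\star^{-1}\|h\|$, and so $\|(\lambda,\muvec)\|\le M_1\|h\|$. \Fin

Theorem \ref{th:first} contains \cite[Theorem 3.1]{MS}, where the energy constant $C_{\Omega,T}$ plays the role of $C_1^2$ and the bound on the multipliers is at least twice ours.

\section{Concluding remarks and perspectives}\label{sec:concl}

From the theory of parabolic equations we have used what \cite{MS} uses, namely the solvability of the forward problem and its energy estimate. An approximation property such as (F2) is needed there too, implicitly, to place the auxiliary solution in the completion $\Y$.

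Estimate \eqref{eq:key} is equivalent to the inf-sup condition. One direction is in Remark \ref{rk:data}; the other follows by inserting $\langle Bv,\lambda\rangle=-\langle h,Av\rangle$ in the inf-sup quotient. The gain is that, in the form \eqref{eq:key}, the condition leads to the solution directly. Brezzi's theorem and its stability estimates are no longer needed, nor is the evaluation of the continuity and coercivity constants. For the first order formulation, the Galerkin existence theory in the appendix of \cite{MS} is not needed either. The decomposition also shows that the multiplier is bounded by the misfit $\|Ay-g\|$, with a constant independent of $\eta$.

We have not decided whether \eqref{eq:key} holds for Carleman weights that depend on $x$. Nor do we address the discrete inf-sup condition, which finite element approximations require and which does not follow from the continuous one.

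\appendix
\section{Appendix: Two classical facts on the forward problem}

{\bf Existence in (F1).} We use \cite[Chapter IV, Theorem 9.1]{LSU} with exponent $2$, in the following form. Let $\Omega$ be bounded and of class $C^2$. Consider a uniformly parabolic operator in non-divergence form, with leading coefficients continuous on $\overline Q_T$ and bounded lower order coefficients. Then, for each source in $L^2(Q_T)$, the problem with zero initial and Dirichlet data has a unique solution in $X$. This applies to $L$, since
\[
\nabla\cdot(c\nabla v)=\sum_{i,j}\tfrac12(c_{ij}+c_{ji})\,\partial_i\partial_jv+\sum_{i,j}(\partial_ic_{ij})\,\partial_jv .
\]

\noindent{\bf Energy estimates.} In this paragraph, norms are taken in $L^2(\Omega)$ at a fixed time. Let $\kappa:=c_0\nu_\Omega+\operatorname{ess\,inf}d$, where $\nu_\Omega$ is the first Dirichlet eigenvalue of $-\Delta$. Multiplying $Lv=f$ by $v$ gives $\frac12\frac{d}{dt}\|v\|^2+\kappa\|v\|^2\le\|f\|\|v\|$. Since $v(\cdot,0)=0$, it follows that $\|v(t)\|\le\int_0^te^{-\kappa(t-s)}\|f(s)\|\,ds$. By Young's convolution inequality,
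\[
C_0\le\int_0^Te^{-\kappa s}\,ds .
\]
In particular $C_0\le T$ when $d\ge0$. If instead $Lv=f-\nabla\cdot\Fvec$, the same multiplication and the inequality $\|\Fvec\|\|\nabla v\|\le c_0\|\nabla v\|^2+(4c_0)^{-1}\|\Fvec\|^2$ give
\[
\frac{d}{dt}\|v\|^2\le(1+2\|d\|_\infty)\|v\|^2+\|f\|^2+(2c_0)^{-1}\|\Fvec\|^2 ,
\]
and Gronwall's lemma yields \eqref{eq:energy1}.

\medskip
\noindent{\bf Proof of (F2).} Extend $v\in X$ by even reflection across $t=0$ and $t=T$, and localize in $x$ with a smooth partition of unity. A piece supported inside $\Omega$ is approximated by mollification in $(x,t)$. For a boundary piece, a $C^2$ change of the variable $x$, which preserves the regularity defining $X$, reduces matters to the half-space $\{x_N>0\}$. As the trace on $\{x_N=0\}$ is zero, the odd extension in $x_N$ is still $H^1$ in time with values in $L^2$, and $L^2$ in time with values in $H^2$. Convolve it with mollifiers that are even in $x_N$. The resulting functions are smooth and converge in these norms on $(0,T)$. They are odd in $x_N$, and so vanish on $\{x_N=0\}$. In the original coordinates they belong to $\Y_0$. \Fin

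\end{document}
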